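# Superlinear Convergence to Stationary Points without Regularity or Monotonicity: A Global Quasi-Newton Method for $C^1$ Subanalytic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present a method for nonlinear complementarity problems that uses only values of the mapping $F$. If $F$ is continuously differentiable, every accumulation point of the iterates is a stationary point of the Kanzow–Kleinmichel merit function. Suppose that $F$ is also subanalytic, for instance real analytic, and that a vector parameter of the method lies outside a null set. Then the existence of one accumulation point implies that the whole sequence converges Q-superlinearly. From some index on, an iteration costs a bounded number of evaluations and one matrix factorization. A variant converges Q-quadratically. We do not assume nonsingularity, isolatedness, strict complementarity, an error bound or monotonicity, and the limit need not be a solution. The results are asymptotic and refer to exact arithmetic. Subanalyticity cannot be replaced by infinite differentiability.

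**Key words:** *nonlinear complementarity problems, merit function, quasi-Newton methods, subanalytic functions, global convergence, superlinear convergence*

**Mathematics Subject Classification:** *90C30, 90C33, 90C56*

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Many equilibrium models in mechanics, transportation and economics have this form. Kanzow and Kleinmichel [14] reformulated (1.1) through the functions

$$\varphi(w_1,w_2)=\sqrt{(w_1-w_2)^2+\lambda w_1w_2}-w_1-w_2,\qquad \lambda\in(0,4).$$

We fix $\lambda$ and write

$$\Phi_i(x)=\varphi(x_i,F_i(x)),\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2. \tag{1.2}$$

The solutions of (1.1) are the zeros of $\Phi$, and the merit function $\Psi$ is continuously differentiable.

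Arias, Martínez and Pérez [2] proposed a global quasi-Newton method for minimizing $\Psi$. They assume that the $F_i$ are $SC^1$ functions and that a solution exists. Their Theorem 3.4 states that accumulation points are stationary. Their Theorems 3.6 and 3.7 state that the whole sequence converges if an accumulation point is isolated, and that unit quasi-Newton steps are eventually taken if it is an R-regular solution. The stationarity statement needs an additional safeguard, as Example 4.1 shows.

The superlinear results that we know for (1.1) all restrict the degeneracy of the limit or the class of mappings. The quasi-Newton methods of Sun and Han [23] and of Li and Fukushima [18] rely on nonsingularity conditions. Nonisolated solutions have been treated under Lipschitzian error bounds [7, 12], and under Hölderian error bounds in a monotone setting [16].

For a general analytic or subanalytic function, the Łojasiewicz inequality gives convergence of descent methods, but the guaranteed rate may be sublinear [1, 3]. Higher-order methods improve the rate if their order is large relative to the Łojasiewicz exponent [20]. They need high derivatives and the solution of nonlinear subproblems. Deflation restores quadratic convergence at isolated singular zeros of polynomial systems [17].

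In this paper, we remove these restrictions for all $C^1$ subanalytic mappings. For almost every value of a vector parameter, the iterates of our method either tend to infinity in norm or converge Q-superlinearly to a stationary point of $\Psi$ (Theorem 3.9). The late iterations use only a bounded number of values of $F$ and linear algebra of order $n$. If $\Psi$ has bounded level sets, a fixed schedule for the parameter gives convergence with no exceptional set (Corollary 3.10). To our knowledge, no earlier method has these properties for general analytic $F$, even when derivatives are available.

The method adds to the secant iteration of [2] a step that extrapolates along a curve of stationary points of a regularized merit function. Several ingredients are classical:

- Extrapolation along penalty trajectories goes back to Fiacco and McCormick [13].
- The closest idea is the fractional power series endgame of Morgan, Sommese and Wampler [19], which computes the singular endpoint of a given homotopy path. See also [22] for sufficient linear complementarity problems.
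- Generic parameters are used as in probability-one homotopies [6] and in [11].

Here no path is given, and $\Psi$ is in general neither convex nor twice differentiable. We show that any sufficiently accurate output of a descent method lies close to a suitable curve, and that function values suffice to follow this curve to its end at a quadratic rate.

Section 2 collects the tools that we need. Section 3 describes the algorithm and proves its convergence. Section 4 gives three examples, and Section 5 discusses the limits of the results.

## 2 Preliminaries

Norms are Euclidean or induced by the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_1,\dots,e_n$ is the canonical basis.

Put $\mathcal D(w)=\{\nabla\varphi(w)\}$ for $w\neq0$ and $\mathcal D(0)=\{\nabla\varphi(w):w\ne0\}$. For a point $x$ and a matrix $A$, the symbol $B(x,A)$ denotes any matrix

$$B(x,A)=D_1+D_2A,\qquad \big((D_1)_{ii},(D_2)_{ii}\big)\in\mathcal D(x_i,F_i(x)), \tag{2.1}$$

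with $D_1,D_2$ diagonal. The quasi-Newton matrices of [2] have this form. The function $\varphi\nabla\varphi$, extended by zero at the origin, is positively homogeneous of degree one and smooth elsewhere. Hence it is Lipschitz continuous, and

$$\nabla\Psi(x)=B(x,F'(x))^T\Phi(x). \tag{2.2}$$

At a solution $x^*$, let $\alpha$ be the set of indices with $x_i^*>0$, let $\gamma$ be the set with $F_i(x^*)>0$, and let $\beta$ contain the remaining indices.

**Definition 2.1.** A solution $x^*$ is *R-regular* if, with $J=F'(x^*)$, the block $J_{\alpha\alpha}$ is nonsingular and $S=J_{\beta\beta}-J_{\beta\alpha}J_{\alpha\alpha}^{-1}J_{\alpha\beta}$ is a P-matrix.

The next lemma is standard; compare [14]. We prove it for the matrices (2.1). It is used only in Theorem 3.11.

**Lemma 2.2.** *Let $x^*$ be an R-regular solution, and let $F'$ be Lipschitz continuous near $x^*$. There is $c>0$ such that, for all $x$ near $x^*$ and every $M=B(x,F'(x^*))$,*

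$$\|M^{-1}\|\le c,\qquad \|\Phi(x)-M(x-x^*)\|\le c\|x-x^*\|^2,\qquad \|x-x^*\|\le c\|\nabla\Psi(x)\|.$$

*Proof.* The square root in $\varphi$ equals $\|w_1b_1+w_2b_2\|$ for unit vectors with $b_1^Tb_2=\lambda/2-1\in(-1,1)$. Thus the entries of $\nabla\varphi$ lie in $[-2,0]$ and are not both zero. The first entry vanishes at $(w_1,0)$ for $w_1>0$, and the second vanishes at $(0,w_2)$ for $w_2>0$.

Suppose that $B(x^*,J)d=0$. Then $d_\gamma=0$, $(Jd)_\alpha=0$, and $d_i(Jd)_i\le0$ for $i\in\beta$. Since $(Jd)_\beta=Sd_\beta$, we get $d_\beta=0$ and then $d_\alpha=0$. The map $\mathcal D$ is bounded and has a closed graph, so the first estimate follows by compactness.

For $i\notin\beta$, the $i$th component of the second estimate follows from Taylor's formula, because $\varphi$ is smooth near $(x_i^*,F_i(x^*))$. For $i\in\beta$, use Euler's identity $\varphi(w)=g^Tw$ for $g\in\mathcal D(w)$, and then expand $F_i$. The third estimate follows from the first two and (2.2), after increasing $c$. □

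We call a set or a map *definable* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. A continuous mapping on $\mathbb R^n$ is *subanalytic* exactly when its restriction to every closed ball is definable. This class contains the real analytic and the continuous semialgebraic mappings, and it is closed under sums, products, maxima and composition. In particular, $\Psi$ is subanalytic if $F$ is.

**Theorem 2.3** ([4, 9, 10])**.**

1. *Sets described by first-order formulas in definable sets are definable. Derivatives of definable maps are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.*
2. *A definable function on an open subset of $\mathbb R^n$ is $C^3$ outside a relatively closed definable set of dimension less than $n$. Definable maps do not increase dimension. A definable subset of $\mathbb R^n$ is Lebesgue null if and only if its dimension is less than $n$, and it is then nowhere dense.*
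3. *Suppose that a definable subset of $\mathbb R^n\times(0,1)$ has finite fibers over all small $\mu>0$. Then its part over some interval $(0,\bar\mu)$ is a finite union of graphs of definable maps on that interval.*
4. *(Puiseux) If $\xi:(0,\bar\mu)\to\mathbb R^n$ is bounded and definable, there is an integer $q\ge1$ such that $\xi(t^q)$ agrees, for small $t>0$, with a map holomorphic near $t=0$.*
5. *(Łojasiewicz) If $u,v$ are continuous definable functions on a compact set and $v^{-1}(0)\subset u^{-1}(0)$, then $|u|\le C|v|^\theta$ for some $C>0$ and $\theta\in(0,1]$. In particular, a continuous definable map on a compact set is Hölder continuous.*

## 3 Algorithm and Convergence

For a vector $a\in\mathbb R^n$, called the *anchor*, and for $\mu\ge0$, define

$$f_\mu(x)=\Psi(x)+\frac\mu2\|x-a-\mu e_1\|^2. \tag{3.1}$$

The shift $\mu e_1$ serves only to exclude constant curves of stationary points. One value of $f_\mu$ costs one value of $F$.

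**Definition 3.1.** Let $p\ge1$ be an integer and $\mu>0$. A point $x$ is *$(\mu,p)$-stationary* if

$$f_\mu(x\pm\mu^{2p}e_i)\ge f_\mu(x)-\mu^{3p}\qquad\text{for all } i \text{ and both signs.}$$

The following procedure starts from an approximate stationary point of $f_\mu$ and predicts one of $f_{\mu^3}$.

**Procedure 3.2** (Extrapolation). The data are a point $u$, a number $\mu>0$ and integers $p\ge q\ge1$. Put $h=\mu^{2p}$ and $\delta=\mu^{4p^3}$.

**E.1.** Form the matrix $H$ with entries
$$H_{il}=h^{-2}\big[f_\mu(u+he_i+he_l)-f_\mu(u+he_i)-f_\mu(u+he_l)+f_\mu(u)\big].$$
If $H$ is singular, report failure.

**E.2.** For $i=0,\dots,p^2$, put $\nu_i=\mu+i\mu^p$. Starting from $z=u$, perform $3p^3$ steps
$$z\leftarrow z-H^{-1}g_i(z),\qquad [g_i(z)]_l=\delta^{-1}\big[f_{\nu_i}(z+\delta e_l)-f_{\nu_i}(z)\big],$$
and call the result $z_i$.

**E.3.** Let $P$ be the vector polynomial of degree at most $p^2$ with $P(\nu_i^{1/q})=z_i$ for all $i$. Return $w=P(\mu^{3/q})$.

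The algorithm proceeds in cycles indexed by $p$.

**Algorithm 3.3** (Global quasi-Newton method with extrapolation).

**P.0. Initialization.** Choose $x_0\in\mathbb R^n$ and a bounded sequence of anchors $\{a_p\}$. Set $p=1$.

**P.1. Descent.** Set $a=a_p$ and $\mu_p=2^{-p^2}$. Find a $(\mu_p,p)$-stationary point $y_p$ with $f_{\mu_p}(y_p)\le f_{\mu_p}(x_0)$.

**P.2. Secant phase.** Set $u_0=y_p$, and let $A_0$ be the forward difference Jacobian of $F$ at $u_0$ with increment $\mu_p$. For $j=0,1,\dots$, do the following.

If $\Phi(u_j)=0$, stop the algorithm. Otherwise form $B_j=B(u_j,A_j)$ and solve $B_jd_j=-\Phi(u_j)$. Leave the phase if $B_j$ is singular or if one of the inequalities

$$\|d_0\|\le2^{-p},\qquad \|\Phi(u_j)\|\le p\|d_j\|,\qquad \sum_{i=1}^j\frac{\|d_i\|^2}{\|d_{i-1}\|^2}\le\frac14 \tag{3.2}$$

fails. Otherwise accept $u_{j+1}=u_j+d_j$ and apply Broyden's update

$$A_{j+1}=A_j+\frac{(F(u_{j+1})-F(u_j)-A_jd_j)\,d_j^T}{\|d_j\|^2}.$$

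**P.3. Extrapolation phases.** For $q=1,\dots,p$ in turn, run the following phase.

Set $u_0=y_p$, $b_0=2^{-p}$ and $\tau_j=\mu_p^{3^j}$. For $j=0,1,\dots$, apply Procedure 3.2 to $(u_j,\tau_j,p,q)$. If it returns a $(\tau_{j+1},p)$-stationary point $w$ with $\|w-u_j\|\le b_j$, accept $u_{j+1}=w$ and set $b_{j+1}=\|u_{j+1}-u_j\|^2$. Otherwise leave the phase.

**P.4. Update.** Increase $p$ by one and go to P.1.

The sequence $\{x_k\}$ consists of $x_0$, the points $y_p$ and the accepted points, in the order in which they are produced. If the algorithm stops in P.2, we continue the sequence constantly. A phase that is never left is called *final*. A run has either a final phase or infinitely many cycles.

Step P.1 can always be completed with finitely many values of $F$. Start from any point whose value does not exceed $f_{\mu_p}(x_0)$. As long as the test of Definition 3.1 fails, move to a point that lowers $f_{\mu_p}$ by more than $\mu_p^{3p}$. One of the $2n$ tested points does so, and $f_{\mu_p}\ge0$, so this process ends. This is compass search with sufficient decrease [15]. Any trial point with the same decrease may be taken instead, for example a quasi-Newton step of [2].

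### 3.1 Hypotheses

**A1.** $F$ is continuously differentiable.

**A2.** $F$ is subanalytic.

**A3.** $F'$ is Lipschitz continuous near the accumulation point under consideration.

Hypothesis A1 is in force throughout. The other two are stated where they are used. The $SC^1$ assumption of [2] implies A1 and A3.

### 3.2 Convergence

The first two lemmas describe what the tests of the algorithm certify. The next two show that, under A2, the tests of some extrapolation phase are eventually always passed.

**Lemma 3.4.** *Let $h=\mu^{2p}$.*

*(a) If $x$ is $(\mu,p)$-stationary, then*
$$\|\nabla f_\mu(x)\|\le\sqrt n\Big(\mu^p+\max_{\|z-x\|\le h}\|\nabla f_\mu(z)-\nabla f_\mu(x)\|\Big).$$
*Consequently, a limit of $(\mu,p)$-stationary points, with $\mu\to0$ and bounded anchors, is a stationary point of $\Psi$.*

*(b) If $\|\nabla f_\mu(z)\|\le\mu^p$ whenever $\|z-x\|\le h$, then $x$ is $(\mu,p)$-stationary.*

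*Proof.* Apply the mean value theorem on the segments from $x$ to $x\pm he_i$. The last assertion of (a) follows from the continuity of $\nabla\Psi$. □

**Lemma 3.5.**

*(a) Every point accepted in cycle $p$ lies within $2^{1-p}$ of $y_p$.*

*(b) A final secant phase stops at a solution of (1.1) or converges Q-superlinearly to one.*

*(c) A final extrapolation phase converges Q-quadratically to a stationary point of $\Psi$.*

*Proof.* Let $\Delta_j=\|u_{j+1}-u_j\|$. In both kinds of phase, $\Delta_0\le2^{-p}$ and $\Delta_{j+1}\le\eta_j\Delta_j$ with $\eta_j\le1/2$. In a secant phase the $\eta_j$ can be taken square summable, by (3.2). In an extrapolation phase we take $\eta_j=\Delta_j$. This proves (a).

In an infinite phase, $u_j$ therefore converges to a point $\bar u$, and $\eta_j\to0$. Moreover $\|u_{j+1}-\bar u\|\le2\eta_j\Delta_j$. Once $\eta_j\le1/4$, the triangle inequality gives $\Delta_j\le2\|u_j-\bar u\|$. Hence

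$$\|u_{j+1}-\bar u\|\le4\eta_j\|u_j-\bar u\|.$$

In a secant phase this is Q-superlinear convergence, and $\Phi(\bar u)=0$ by (3.2). In an extrapolation phase it gives $\|u_{j+1}-\bar u\|\le8\|u_j-\bar u\|^2$, and $\nabla\Psi(\bar u)=0$ by Lemma 3.4(a). □

In the next two lemmas, "for large $p$" means: for all $p$ beyond some threshold and all $0<\mu\le2^{-p^2}$. The threshold and the constants denoted by $C$ do not depend on $\mu$ or $p$. In particular, if $c>0$ is fixed, then $C\mu^c\le1$ for large $p$.

**Lemma 3.6.** *Assume A2, and let $R$ be a positive integer. There is a nowhere dense null set $\mathcal N_R\subset\mathbb R^n$ with the following property. For each anchor $a\notin\mathcal N_R$ there are integers $q,s\ge1$, numbers $\bar\mu>0$ and $\theta\in(0,1/(2q)]$, and finitely many arcs $\xi:(0,\bar\mu)\to\mathbb R^n$ such that:*

*(a) $\nabla f_\mu(\xi(\mu))=0$, and $t\mapsto\xi(t^q)$ extends to a nonconstant holomorphic map near $0$.*

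*(b) $\Psi$ is $C^3$ on the ball of radius $\mu^s$ about $\xi(\mu)$. On this ball $\|\nabla^2\Psi\|\le\mu^{-s}$ and $\|\nabla^3\Psi\|\le\mu^{-s}$. Moreover, $\|\nabla^2f_\mu(\xi(\mu))^{-1}\|\le\mu^{-s}$.*

*(c) For large $p$, every $(\mu,p)$-stationary point $x$ with $\|x\|\le R$ satisfies $\|x-\xi(\mu)\|\le\mu^{\theta p}$ for one of the arcs.*

*Proof.* Let $K$ be the closed ball of radius $R+1$ about the origin, and let $\Omega$ be the open ball of radius $R+2$. By Theorem 2.3(2), $\Psi$ is $C^3$ on $\Omega\setminus\Sigma$, where $\Sigma$ is relatively closed, definable and of dimension less than $n$.

*Choice of the anchor.* For $0<\mu<1$ put
$$T_\mu(x)=x-\mu e_1+\mu^{-1}\nabla\Psi(x).$$
Then $\nabla f_\mu(x)=\mu(T_\mu(x)-a)$, and $\nabla^2f_\mu=\mu T_\mu'$ on $\Omega\setminus\Sigma$.

Let $W$ be the set of pairs $(a,\mu)$ such that $a=T_\mu(x)$ for some $x\in K$ which lies in $\Sigma$ or at which $T'_\mu$ is singular. This set is definable. For fixed $\mu$ its slice is null, because $T_\mu(\Sigma)$ has dimension less than $n$ and the critical values of $T_\mu$ on $\Omega\setminus\Sigma$ form a null set by Sard's theorem.

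By Fubini's theorem, the set $W_a=\{\mu:(a,\mu)\in W\}$ is null for almost every $a$. Let $\mathcal N_R$ be the set of those $a$ for which $W_a$ contains a nonempty open interval. It is definable and null, hence nowhere dense.

Fix $a\notin\mathcal N_R$. Then $W_a$ is finite. So, for all small $\mu>0$, every stationary point of $f_\mu$ in $K$ lies outside $\Sigma$ and has a nonsingular Hessian. These points are isolated and form a compact set, so there are finitely many of them.

*Proof of (a).* By Theorem 2.3(3), these stationary points form finitely many definable arcs on an interval $(0,\bar\mu)$. Theorem 2.3(4) provides an exponent $q$, which can be taken common to all arcs. If an arc had a constant value $\bar x$ for small $\mu$, then
$$\nabla\Psi(\bar x)+\mu(\bar x-a)-\mu^2e_1=0$$
would hold on an interval, which is impossible. After decreasing $\bar\mu$, we also have

$$\|\xi(\nu)-\xi(\mu)\|\le C|\nu^{1/q}-\mu^{1/q}|\le C|\nu-\mu|^{1/q}\qquad(0<\mu,\nu<\bar\mu). \tag{3.3}$$

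*Proof of (b).* Let $r(\mu)$ be the supremum of the numbers $r\in(0,1)$ with the following three properties:

- the closed ball of radius $r$ about $\xi(\mu)$ lies in $\Omega\setminus\Sigma$;
- the norms of $\nabla^2\Psi$ and $\nabla^3\Psi$ are at most $1/r$ on this ball;
- $\|\nabla^2f_\mu(\xi(\mu))^{-1}\|\le1/r$.

The function $r(\mu)$ is positive, bounded and definable. By Theorem 2.3(4), $r(\mu)>\mu^s$ for some $s$ and all small $\mu$. The three properties persist when $r$ decreases. This proves (b), after decreasing $\bar\mu$ and taking one $s$ for all arcs.

*Proof of (c).* The gradient $\nabla\Psi$ is Hölder continuous on $K$, with some exponent $\theta_1\le1$. Lemma 3.4(a) gives $\|\nabla f_\mu(x)\|\le C\mu^{\theta_1p}$. Consider the compact definable set
$$Z=\{(z,\nu)\in K\times[0,1]:\ \nu\nabla f_\nu(z)=0\},$$
which contains $K\times\{0\}$. Apply Theorem 2.3(5) to the distance from $Z$ and to $\|\nu\nabla f_\nu(z)\|$. We obtain an exponent $\theta_2\le1$, independent of $x,\mu,p$, and a point $(z,\nu)\in Z$ with
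$$\|x-z\|+|\mu-\nu|\le C\mu^{\theta_1\theta_2p}.$$

For large $p$ the right side is at most $\mu/2$, and so $0<\nu<\bar\mu$. Thus $z=\xi(\nu)$ for one of the arcs. By (3.3), $\|x-\xi(\mu)\|\le C\mu^{\theta_1\theta_2p/q}$. Assertion (c) follows with $\theta=\theta_1\theta_2/(2q)$. □

**Lemma 3.7.** *Let $a,q,s,\theta$ and an arc $\xi$ be as in Lemma 3.6. For large $p$, the following holds. If $\|u-\xi(\mu)\|\le\mu^{\theta p}$, then Procedure 3.2, applied to $(u,\mu,p,q)$, returns a $(\mu^3,p)$-stationary point $w$ with*
$$\|w-\xi(\mu^3)\|\le\mu^{6p}.$$

*Proof.* Put $\rho=\mu^{\theta p}$, and let $V$ be the ball of radius $5\rho$ about $\xi(\mu)$. For large $p$ we have $5\rho\le\mu^s$ and $h,\delta\le\rho$. Since $p^2\le1/\mu$, we also have $0\le\nu_i-\mu\le\mu^{p-1}\le\min\{\rho,\mu\}$. By (3.3) and $\theta\le1/(2q)$,
$$\|\xi(\nu_i)-\xi(\mu)\|\le C\mu^{(p-1)/q}\le\rho.$$

*The matrix $H$.* Each entry of $H$ is an average of the corresponding second derivative of $f_\mu$ over points within $2h$ of $u$. These points lie in $V$. As $\nabla^2f_\nu=\nabla^2\Psi+\nu I$, Lemma 3.6(b) gives
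$$\|H-\nabla^2f_{\nu_i}(z)\|\le C\mu^{-s}\rho\qquad(z\in V,\ 0\le i\le p^2).$$
Taking $i=0$ and $z=\xi(\mu)$, we find that $H$ is nonsingular and $\|H^{-1}\|\le2\mu^{-s}$ for large $p$. Therefore

$$\|I-H^{-1}\nabla^2f_{\nu_i}(z)\|\le C\mu^{-2s}\rho\le\mu/2\qquad(z\in V). \tag{3.4}$$

*The points $z_i$.* Suppose that $\|z-\xi(\nu_i)\|\le2\rho$. Then $z$ and the points $z+\delta e_l$ lie in $V$, and
$$\|g_i(z)-\nabla f_{\nu_i}(z)\|\le C\mu^{-s}\delta.$$
Integrate (3.4) along the segment from $\xi(\nu_i)$ to $z$, and use $\nabla f_{\nu_i}(\xi(\nu_i))=0$. The next point $z^+$ of E.2 satisfies
$$\|z^+-\xi(\nu_i)\|\le\frac\mu2\|z-\xi(\nu_i)\|+C\mu^{-2s}\delta\le\frac\mu2\|z-\xi(\nu_i)\|+\frac12\mu^{3p^3}.$$
The initial error is at most $2\rho\le1$. By induction, the error after $j\le3p^3$ steps is at most $\min\{2\rho,\mu^j\}$. Hence

$$\|z_i-\xi(\nu_i)\|\le\mu^{3p^3}. \tag{3.5}$$

*The extrapolated point.* Put $t_i=\nu_i^{1/q}$, $t_+=\mu^{3/q}$ and $\zeta(t)=\xi(t^q)$. Let $Q$ be the polynomial of degree at most $p^2$ that interpolates $\zeta$ at the $t_i$.

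All $t_i$ and $t_+$ lie in $(0,1]$. For $i\ne l$ we have $|t_i-t_l|\ge\mu^p/q\ge\mu^{p+1}$. Thus the absolute values at $t_+$ of the Lagrange basis polynomials add up to at most
$$(p^2+1)\mu^{-(p+1)p^2}\le\mu^{-2p^3}.$$
With (3.5), this gives $\|w-Q(t_+)\|\le\mu^{p^3}$.

The map $\zeta$ is holomorphic and bounded on a fixed disc $|t|\le2r_0$. For large $p$, all $t_i$ and $t_+$ lie in $[0,(2\mu)^{1/q}]\subset[0,r_0]$. Cauchy's estimates and the interpolation remainder formula, applied to each component, give
$$\|Q(t_+)-\zeta(t_+)\|\le C\left(\frac{(2\mu)^{1/q}}{r_0}\right)^{p^2+1}\le C\mu^{p^2/(2q)}.$$
Since $q$ is fixed and $\zeta(t_+)=\xi(\mu^3)$, we conclude that, for large $p$,
$$\|w-\xi(\mu^3)\|\le\mu^{p^3}+C\mu^{p^2/(2q)}\le\mu^{6p}.$$

*The test.* Write $\mu_+=\mu^3$. If $\|z-w\|\le\mu_+^{2p}$, then $\|z-\xi(\mu_+)\|\le2\mu_+^{2p}\le\mu_+^s$. By Lemma 3.6(a) and (b),
$$\|\nabla f_{\mu_+}(z)\|\le2(\mu_+^{-s}+1)\mu_+^{2p}\le\mu_+^p.$$
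Lemma 3.4(b) completes the proof. □

We now prove the convergence theorems. The first is the counterpart of [2, Theorem 3.4] and needs only A1.

**Theorem 3.8.** *Every accumulation point of a sequence $\{x_k\}$ generated by Algorithm 3.3 is a stationary point of $\Psi$. If $\Psi$ has bounded level sets, the sequence is bounded.*

*Proof.* If there is a final phase, apply Lemma 3.5(b) or (c). Otherwise every cycle contributes finitely many points. By Lemma 3.5(a), $\{x_k\}$ and $\{y_p\}$ then have the same accumulation points, and these are stationary by Lemma 3.4(a).

Finally, $\Psi(y_p)\le f_{\mu_p}(x_0)$, and the right side is bounded in $p$. Together with Lemma 3.5(a), this proves the last assertion. □

The next theorem is our main result. For subanalytic $F$, it dispenses with both the isolatedness assumed in [2, Theorem 3.6] and the R-regularity assumed in [2, Theorem 3.7].

**Theorem 3.9.** *Assume A1 and A2. There is a null set $\mathcal N\subset\mathbb R^n$, depending only on $F$ and $\lambda$, with the following property. Let $a_p=a\notin\mathcal N$ for all $p$, let $x_0$ be arbitrary, and suppose that $\{x_k\}$ has an accumulation point $x^*$. Then:*

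1. *The run has a final phase, the whole sequence converges to $x^*$, and $\nabla\Psi(x^*)=0$.*
2. *If the final phase is a secant phase, then $x^*$ solves (1.1) and the convergence is finite or Q-superlinear. Each late iteration uses one value of $F$ and one linear system.*
3. *Otherwise the convergence is Q-quadratic. Each late iteration uses $O(n^2+\bar p^{\,5}n)$ values of $F$ and one factorization of an $n\times n$ matrix, where $\bar p$ is the index of the last cycle.*

*The theorem remains true if P.2 is omitted, and the convergence is then always Q-quadratic.*

*Proof.* Let $\mathcal N=\bigcup_R\mathcal N_R$. Suppose that there are infinitely many cycles. By Lemma 3.5(a), there is an integer $R$ with $\|y_p\|\le R$ for infinitely many $p$. Take $q,\theta$ and the arcs from Lemma 3.6. After passing to a subsequence, one arc $\xi$ satisfies

$$\|y_p-\xi(\mu_p)\|\le\mu_p^{\theta p}$$

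for infinitely many $p$. We show that, for a large such $p\ge q$, the extrapolation phase with index $q$ is never left.

Consider the points $u_j$ produced by repeated use of Procedure 3.2 from $u_0=y_p$, disregarding the tests. We have $\tau_j\le2^{-p^2}$ and $\tau_j^{6p}=\tau_{j+1}^{2p}\le\tau_{j+1}^{\theta p}$. Lemma 3.7 and induction show that every $u_j$ is defined, is $(\tau_j,p)$-stationary, and satisfies

$$\|u_j-\xi(\tau_j)\|\le\tau_j^{\theta p}. \tag{3.6}$$

It remains to check the step lengths $\Delta_j=\|u_{j+1}-u_j\|$. By Lemma 3.6(a), there are a point $\bar x$, a vector $v\ne0$ and a number $\sigma>0$ with
$$\xi(\mu)=\bar x+\mu^\sigma v+o(\mu^\sigma)\qquad(\mu\to0).$$
If $p$ is large, then $\theta p\ge\sigma+1$, and (3.6) gives
$$\tfrac12\|v\|\tau_j^\sigma\le\Delta_j\le2\|v\|\tau_j^\sigma\qquad\text{for all } j.$$
Increasing $p$ if necessary, we obtain
$$\Delta_0\le2\|v\|2^{-\sigma p^2}\le2^{-p},\qquad \Delta_{j+1}\le2\|v\|\tau_j^{3\sigma}\le\tfrac14\|v\|^2\tau_j^{2\sigma}\le\Delta_j^2.$$

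Thus every test of this phase is passed, and cycle $p$ does not end. This contradiction shows that the run has a final phase.

Lemma 3.5 now gives the convergence and the rates, and the limit must be $x^*$. The operation counts follow from P.2, Definition 3.1 and Procedure 3.2. The argument did not use the presence of P.2. □

**Corollary 3.10.** *Assume A1 and A2, and suppose that $\Psi$ has bounded level sets. Choose the anchors so that every rational point of the unit ball occurs infinitely often. Then, for every $x_0$, the sequence converges and conclusions 1–3 of Theorem 3.9 hold.*

*If P.2 is omitted, the iterates are within $\varepsilon$ of their limit after $O(\log\log(1/\varepsilon))$ evaluations of $F$ and linear solves. The implied constant depends on $F$ and on the run, but not on $\varepsilon$.*

*Proof.* By Theorem 3.8, all $y_p$ lie in a ball of some integer radius $R$ about the origin. Since $\mathcal N_R$ is nowhere dense, some rational point $a$ of the unit ball lies outside it. If there were infinitely many cycles, the proof of Theorem 3.9 would apply to those with $a_p=a$ and give a contradiction.

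The work before the final phase is finite and independent of $\varepsilon$. The last assertion therefore follows from conclusion 3. □

At an R-regular solution, neither A2 nor a special choice of anchors is needed. The following proof is the classical analysis of Broyden's update [5, 8], adapted to the tests (3.2).

**Theorem 3.11.** *Let $x^*$ be an accumulation point of $\{x_k\}$ that is an R-regular solution, and assume A3. Then the run has a final phase and $\{x_k\}$ converges to $x^*$, finitely or Q-superlinearly. This remains true if P.3 is omitted. In that case all late iterations are unit Broyden steps.*

*Proof.* Suppose that there are infinitely many cycles. Then $y_p\to x^*$ along a subsequence, to which we restrict attention. By A3, $\nabla\Psi$ is Lipschitz continuous near $x^*$. Lemma 3.4(a) gives $\|\nabla\Psi(y_p)\|\le C\mu_p$, and Lemma 2.2 gives $\|y_p-x^*\|\le C\mu_p$.

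Consider the secant phase of cycle $p$, disregarding (3.2), as long as no solution has been reached. Let $L$ be a Lipschitz constant of $F'$ near $x^*$, and put
$$J=F'(x^*),\qquad E_j=A_j-J,\qquad r_j=\|u_j-x^*\|,\qquad \epsilon_j=\frac{\|E_jd_j\|}{\|d_j\|}.$$
Both $r_0$ and $\|E_0\|_F$ are at most $C\mu_p$. We claim that, for large $p$ and all $j$,

$$r_j\le2^{-j}r_0,\qquad \|E_j\|_F^2+\sum_{i<j}\epsilon_i^2\le\|E_0\|_F^2+L^2\sum_{i<j}r_i^2\le C\mu_p^2. \tag{3.7}$$

Assume this up to index $j$. Write $B_j=M_j+D_2E_j$ with $M_j=D_1+D_2J$. By Lemma 2.2, the norms of $B_j$ and $B_j^{-1}$ are bounded by a constant, and
$$B_j(u_{j+1}-x^*)=D_2E_j(u_j-x^*)+O(r_j^2).$$
Hence $r_{j+1}\le C\mu_pr_j\le r_j/2$, and $r_j/2\le\|d_j\|\le3r_j/2$.

The update formula gives
$$E_{j+1}=E_j\Big(I-\frac{d_jd_j^T}{\|d_j\|^2}\Big)+\frac{(F(u_{j+1})-F(u_j)-Jd_j)\,d_j^T}{\|d_j\|^2}.$$
The two terms are orthogonal in the Frobenius inner product. Therefore $\|E_{j+1}\|_F^2\le\|E_j\|_F^2-\epsilon_j^2+L^2r_j^2$, which proves (3.7).

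We also have $M_j(u_{j+1}-x^*)=-D_2E_jd_j+O(r_j^2)$. Thus $r_{j+1}/r_j\le C(\epsilon_j+r_j)$, and
$$\sum_j\frac{\|d_{j+1}\|^2}{\|d_j\|^2}\le9\sum_j\frac{r_{j+1}^2}{r_j^2}\le C\mu_p^2.$$
Moreover, $\|d_0\|\le C\mu_p$ and $\|\Phi(u_j)\|\le C\|d_j\|$. For large $p$, all the tests (3.2) are therefore passed and the phase is final, a contradiction. Lemma 3.5 completes the proof. □

## 4 Examples

We report no numerical experiments. The three examples below can be checked by hand.

**Example 4.1** (The algorithm of [2] needs a safeguard). Take $n=1$, fix $\lambda=2$, and let
$$F(x)=-1+\frac x8-\frac{5x^2}{32}+x^2\Big(x-\frac85\Big)^2.$$
This polynomial has a positive root, so the hypotheses of [2] hold. Run Algorithm 3.1 of [2] from $x_0=0$, with the parameters $\rho=10^{-8}$, $p=2.1$ and $\sigma=10^{-4}$ of that paper.

We have $\Phi(x_0)=2$, $A_0=1/8$ and $B_0=-5/4$, so $d_0=8/5$. Since $F(8/5)=-6/5$, the merit function drops from $2$ to $32/25$, and the unit step is accepted. The secant equation forces $A_1=-1/8$. As $\nabla\varphi(8/5,-6/5)=(-1/5,-8/5)$, we obtain $B_1=0$.

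The algorithm therefore stops at $x_1=8/5$, even with zero tolerance, and its fallback direction is zero. However, $F'(x_1)=-3/8$ and $\Psi'(x_1)=16/25\ne0$.

**Example 4.2** (A degenerate problem covered by Theorem 3.9). For an odd integer $m\ge3$, let
$$F_1(x)=F_2(x)=\big((x_1-1)^2+(x_2-1)^2-1\big)^m,\qquad x\in\mathbb R^2.$$
The unit circle centered at $(1,1)$ consists of solutions, and strict complementarity fails at $(1,0)$ and $(0,1)$. The Jacobian has negative diagonal entries at some points, so $F$ is not a $P_0$-function.

Near a point of the circle with positive coordinates, $\|\Phi\|$ is comparable to the $m$th power of the distance to the solution set. No Hölderian error bound with exponent above $1/m$ holds there. The level sets of $\Psi$ are bounded, so Theorem 3.9 and Corollary 3.10 apply. The algorithm does not need to know $m$.

**Example 4.3** (A2 cannot be replaced by $F\in C^\infty$). We use the bisection adversary, in the spirit of [21]. Let $n=1$, and fix any deterministic method that uses values of $F$.

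Choose a nondecreasing $C^\infty$ function $\chi$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. For nested intervals $I_k=[l_k,l_k+4^{-k}]$ with $I_0=[1,2]$, set
$$F(x)=\sum_{k\ge0}2^{-k^2}\Big[\chi\big(4^k(x-l_k)-1\big)-\chi\big(4^k(l_k-x)\big)\Big].$$
This function is $C^\infty$ and nondecreasing. Its only zero is the common point $\bar x$ of the intervals.

The point $\bar x$ is the only solution of (1.1). It is also the only stationary point of $\Psi$. Indeed, $F'\ge0$, both partial derivatives of $\varphi$ are nonpositive, and the first one vanishes only where $x>0$ and $F(x)=0$.

Number the evaluation points $\omega_0,\omega_1,\dots$. Given $I_k$ and $\omega_k$, let $I_{k+1}$ be an end quarter of $I_k$ whose distance from $\omega_k$ is at least $4^{-k-1}$. At $\omega_k$, the brackets of index greater than $k$ then all equal $1$ or all equal $-1$. So $F(\omega_k)$ does not depend on later choices, and the construction is consistent.

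We obtain $|\omega_k-\bar x|\ge4^{-k-1}$ for all $k$. Thus a method that evaluates $F$ at its iterates, with boundedly many evaluations per iteration, cannot converge superlinearly to $\bar x$.

## 5 Final Remarks

For $C^1$ subanalytic mappings, a method based on function values and linear systems can converge superlinearly to a stationary point of $\Psi$, however degenerate that point is. Only the secant phase uses the complementarity structure. With P.2 omitted, Theorem 3.9 and its proof apply to any nonnegative $C^1$ subanalytic function in place of $\Psi$.

The results have three limitations.

- As in [2], the limit is in general only a stationary point. It is a solution if, for example, $F$ is a $P_0$-function [14].
- We give no bound on the last cycle index $\bar p$ or on the work done before the final phase.
- The difference increments were chosen to keep the proofs short. They are far too small for fixed-precision arithmetic, and we make no claim of practical efficiency for the extrapolation phase.

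It would be useful to bound $\bar p$ for polynomial mappings, and to replace the matrix $H$ of Procedure 3.2 by a secant approximation.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005) 531–547.

[2] C. A. Arias, H. J. Martínez and R. Pérez, A nonsmooth global quasi-Newton method for nonlinear complementarity problems, *Pac. J. Optim.* 13 (2017) 1–15.

[3] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009) 5–16.

[4] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988) 5–42.

[5] C. G. Broyden, J. E. Dennis and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973) 223–245.

[6] S.-N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, *Math. Comp.* 32 (1978) 887–899.

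[7] H. Dan, N. Yamashita and M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Math. Oper. Res.* 27 (2002) 743–753.

[8] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974) 549–560.

[9] L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* 15 (1986) 189–193.

[10] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[11] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016) 513–534.

[12] F. Facchinei, A. Fischer and M. Herrich, An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, *Math. Program.* 146 (2014) 1–36.

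[13] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

[14] C. Kanzow and H. Kleinmichel, A new class of semismooth Newton-type methods for nonlinear complementarity problems, *Comput. Optim. Appl.* 11 (1998) 227–251.

[15] T. G. Kolda, R. M. Lewis and V. Torczon, Optimization by direct search: new perspectives on some classical and modern methods, *SIAM Rev.* 45 (2003) 385–482.

[16] C.-P. Lee and S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.

[17] A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* 359 (2006) 111–122.

[18] D.-H. Li and M. Fukushima, Globally convergent Broyden-like methods for semismooth equations and applications to VIP, NCP and MCP, *Ann. Oper. Res.* 103 (2001) 71–97.

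[19] A. P. Morgan, A. J. Sommese and C. W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.* 63 (1992) 391–409.

[20] Y. Nabou and I. Necoara, Efficiency of higher-order algorithms for minimizing composite functions, *Comput. Optim. Appl.* 87 (2024) 441–473.

[21] K. Sikorski and G. M. Trojan, Asymptotic near optimality of the bisection method, *Numer. Math.* 57 (1990) 421–433.

[22] J. Stoer, M. Wechs and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.* 23 (1998) 832–862.

[23] D. Sun and J. Han, Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, *SIAM J. Optim.* 7 (1997) 463–480.
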